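\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dbar}[1]{\bar{\delta}^{(2)}_{#1\cdot}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\LW}{LambertW}

\title{A short proof of strong consistency for estimators of\\ seasonal long-memory parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Alomari, Ayache, Fradon and Olenko on
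simultaneous estimation of the singularity location and the long-memory parameter of a
Gegenbauer-type process. Estimates of the decay of covariances are replaced by one application
of Plancherel's identity to a step function. The error bounds are obtained under weaker
assumptions on the filter and the sample sizes. A condition that is implicit in the original
consistency statement is identified and weakened. It is shown that consistency can fail
without it.

\medskip\noindent
\textbf{Keywords:} Gaussian process, cyclic long memory, filter transform, large sieve
inequality, strong consistency.
\end{abstract}

\section{Introduction}

Persistent cycles in financial, hydrological and other data are often modelled by stationary
processes whose spectral densities have poles at non-zero frequencies $\pm s_0$. The order
$2\alpha$ of the poles measures the strength of the memory. Usually neither $s_0$ nor $\alpha$
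is known. Parametric and semiparametric estimators for this situation were studied in
\cite{GHR} and \cite{Hid}, and a wavelet method was proposed in \cite{Whi}.

The paper \cite{AAFO}, building on \cite{BB}, estimated both parameters from the mean square of
filter coefficients at a large scale $a_j$ and from its increment between two scales. Its main
result, Theorem~5.1, gives explicit formulae for the estimators, their almost sure convergence,
and error bounds of order $\max(a_j^2r_j,a_j^{-1})$. Here $r_j$ is an accuracy level related to
the number of coefficients. Asymptotic normality was established in \cite{AFNO}. The article
\cite{AKO} extended the method to discrete observations and stated the bounds with $a_j^{-2}$ in
place of $a_j^{-1}$.

The proof in \cite{AAFO} takes ten lemmas and three propositions. Its probabilistic part controls
the total variation of the filtered spectral density, deduces hyperbolic decay of covariances
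from an inequality for characteristic functions, and sums the squared covariances. Both
\cite{AFNO} and \cite{AKO} rely on this decay estimate.

We show that individual covariances need not be estimated at all. At large scales the filtered
spectral density is bounded and has bounded support. It is therefore dominated by a multiple of
the spectral density of white noise averaged over a short window, and averages over disjoint
windows are uncorrelated. This bounds the whole covariance matrix in one step. The rest of the
proof is one Taylor expansion, which serves both statistics, and one substitution, which solves
the estimation equations.

The tools are classical. The inequality behind Lemma~\ref{lem_var} is the upper bound of Ingham
\cite{Ing}, a form of the large sieve \cite{Mon}. Its proof by a step function is the device of
Gallagher \cite{Gal}. For equally spaced wavelet coefficients, covariance matrices were controlled
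through spectral densities in \cite{MRT}. The closest work is \cite{AFNO}. It bounds the largest
eigenvalue of the same matrix, with a logarithmic loss, by covariance decay and Gershgorin's
theorem, and it uses Plancherel's identity to find limiting variances on regular grids. The
expansion in Lemma~\ref{lem_mean} appears, with a longer proof, in \cite[Lemma~1]{AFNO}. The
estimators and their Lambert function representation are due to \cite{AAFO}.

One point of the original statement needs correction. In \cite{AAFO} convergence is deduced from
bounds that contain $a_j^2r_j$, so the argument uses $a_j^2r_j\to0$, which is not among the listed
hypotheses. We prove convergence whenever $\{a_j^2r_j\}$ is bounded, and give a counterexample
whenever it is unbounded. The formulae and the error bounds, in the sharper form with $a_j^{-2}$,
are proved with no additional condition.

Section~\ref{sec_def} describes the model. The two statistics are studied in
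Sections~\ref{sec_first} and~\ref{sec_second}. Section~\ref{sec_est} states the main theorem and
completes its proof for bounded $\{a_j^2r_j\}$, which includes every case reached by the original
argument. The unbounded case is treated in Section~\ref{sec_unb}, and Section~\ref{sec_fut} lists
some further questions.

\section{Definitions and auxiliary results}\label{sec_def}

This section fixes the assumptions and computes the variance of a filter coefficient. The letter
$C$ denotes finite positive constants that do not depend on $j$.

Let $X(t)$, $t\in\R$, be a real centred stationary Gaussian process, measurable and continuous in
mean square, with spectral density $f\in L_1(\R)$. Its spectral representation is written as
$X(t)=\int_\R e^{it\lambda}\sqrt{f(\lambda)}\,dW(\lambda)$.

\begin{assumption}\label{ass_f}
For some $s_0>1$ and $\alpha\in(0,1/2)$,
\[
f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},
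\]
where $h$ is even, non-negative and bounded, and $h(\lambda)=1+O(\lambda^4)$ as $\lambda\to0$.
\end{assumption}

We use the Fourier transform $\widehat\psi(\lambda)=\int_\R e^{-i\lambda t}\psi(t)\,dt$, extended
to $L_2(\R)$.

\begin{assumption}\label{ass_psi}
The filter $\psi\in L_2(\R)$ is real and non-zero. The function $\widehat\psi$ is bounded and
vanishes outside an interval $[-A,A]$.
\end{assumption}

At level $j\in\N$ one uses a scale $a_j>0$ and $m_j$ shifts $b_{j1},\dots,b_{jm_j}\in\R$.

\begin{assumption}\label{ass_seq}
The scales are strictly increasing, and $a_{j+1}\ge(1+\varepsilon)a_j$ for some $\varepsilon>0$
and all large $j$. The shifts satisfy $|b_{jk}-b_{jl}|\ge\gamma_j>0$ for $k\ne l$. The positive
sequence $\{r_j\}$ decreases to zero and
\begin{equation}\label{summ}
\sum_{j=1}^\infty\frac{v_j}{r_j^2}<\infty,\qquad\text{where}\quad
v_j:=\frac1{m_j}\Big(1+\frac{a_j}{\gamma_j}\Big).
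\end{equation}
\end{assumption}

\begin{remark}
These assumptions follow from the hypotheses of \cite[Theorem~5.1]{AAFO}, where $s_0>1$ is also a
standing convention. There $h(0)=1$, the first four derivatives of $h$ vanish at $0$, and
$h^{(4)}$ is bounded near $0$, so $h(\lambda)=1+O(\lambda^4)$. The function $\widehat\psi$ has
bounded variation, so it is bounded. Finally, $\sum_j(1+a_j^2/\gamma_j^2)/(r_j^2m_j)$ is assumed
finite, which gives \eqref{summ} because $1+x\le2(1+x^2)$.
\end{remark}

Assumptions \ref{ass_f}--\ref{ass_seq} are in force from now on. The filter coefficients are
\[
\delta_{jk}:=\sqrt{a_j}\int_\R e^{ib_{jk}\lambda}\,\overline{\widehat\psi(a_j\lambda)}
\sqrt{f(\lambda)}\,dW(\lambda).
\]
This is the spectral form of $a_j^{-1/2}\int_\R\psi((t-b_{jk})/a_j)X(t)\,dt$. Assumption~2.3 of
\cite{AAFO} serves only to make the latter integral exist. The variables $\delta_{jk}$ are real,
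centred and jointly Gaussian, and
\begin{equation}\label{cov}
\Cov(\delta_{jk},\delta_{jl})=\int_{-A}^{A}e^{i\lambda(b_{jk}-b_{jl})/a_j}\,
|\widehat\psi(\lambda)|^2f(\lambda/a_j)\,d\lambda .
\end{equation}
Their common variance at level $j$ is denoted by $J(a_j)$. We also put
\[
c_2:=\int_\R|\widehat\psi(\lambda)|^2d\lambda,\qquad
c_3:=2\int_\R\lambda^2|\widehat\psi(\lambda)|^2d\lambda,\qquad
\mathbf y=(y_1,y_2):=\big(s_0^{-4\alpha},\,\alpha s_0^{-4\alpha-2}\big).
\]

\begin{lemma}\label{lem_mean}
As $j\to\infty$, one has $J(a_j)=c_2y_1+c_3y_2a_j^{-2}+O(a_j^{-4})$.
\end{lemma}

\begin{proof}
Near the origin
$f(\lambda)=y_1h(\lambda)(1-\lambda^2/s_0^2)^{-2\alpha}=y_1+2y_2\lambda^2+O(\lambda^4)$.
Insert this in \eqref{cov} with $k=l$, where $|\lambda/a_j|\le A/a_j\to0$.
\end{proof}

\section{First statistics}\label{sec_first}

This section studies the mean square
\[
\dbar{j}:=\frac1{m_j}\sum_{k=1}^{m_j}\delta_{jk}^2,
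\]
whose expectation is $J(a_j)$. Let $\Sigma_j$ be the covariance matrix of
$(\delta_{j1},\dots,\delta_{jm_j})$, and let $\|\Sigma_j\|$ be its largest eigenvalue.

\begin{lemma}\label{lem_var}
If $a_j\ge2A$, then $\|\Sigma_j\|\le C(1+a_j/\gamma_j)$ and $\Var\big(\dbar{j}\big)\le Cv_j$.
\end{lemma}

\begin{proof}
Put $t_k:=b_{jk}/a_j$ and $\tau:=\min\big(1/A,\,\gamma_j/(2a_j)\big)$. The intervals
$(t_k-\tau,t_k+\tau)$ are disjoint. Given $u\in\R^{m_j}$, let $g$ be the step function equal to
$u_k$ on the $k$th interval and to zero elsewhere. Then
\[
\int_\R g^2(t)\,dt=2\tau|u|^2,\qquad
\widehat g(\lambda)=\frac{2\sin(\tau\lambda)}{\lambda}\sum_k u_ke^{-it_k\lambda}.
\]
For $|\lambda|\le A$ we have $|\tau\lambda|\le1$, so $2\sin(\tau\lambda)/\lambda\ge\tau$. Also
$|\widehat\psi(\lambda)|^2f(\lambda/a_j)\le C$, since $f$ is bounded on $[-1/2,1/2]$. By
\eqref{cov} and Plancherel's identity,
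\[
u^{\top}\Sigma_ju\le C\int_{-A}^{A}\Big|\sum_k u_ke^{-it_k\lambda}\Big|^2d\lambda
\le\frac{C}{\tau^2}\int_\R|\widehat g(\lambda)|^2d\lambda=\frac{4\pi C}{\tau}\,|u|^2 .
\]
The first bound follows because $1/\tau\le A+2a_j/\gamma_j$.

The squared norm of a centred Gaussian vector with covariance matrix $\Sigma_j$ has variance
$2\tr\Sigma_j^2$. As $\tr\Sigma_j=m_jJ(a_j)\le Cm_j$, we get
\[
\Var\big(\dbar{j}\big)=\frac{2\tr\Sigma_j^2}{m_j^2}
\le\frac{2\|\Sigma_j\|\tr\Sigma_j}{m_j^2}\le Cv_j. \qedhere
\]
\end{proof}

\begin{proposition}\label{pro_first}
Almost surely, as $j\to\infty$,
\begin{equation}\label{expansion}
\dbar{j}=c_2y_1+c_3y_2a_j^{-2}+e_j,\qquad\text{where}\quad e_j=o(r_j)+O(a_j^{-4}).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem_var} and \eqref{summ}, the series $\sum_j\big(\dbar{j}-J(a_j)\big)^2/r_j^2$ has
finite expectation. Hence its terms tend to zero almost surely. Now apply Lemma~\ref{lem_mean}.
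\end{proof}

\section{Second statistics}\label{sec_second}

By \eqref{expansion}, the points $\big(a_j^{-2},\dbar{j}\big)$ lie near a straight line with
intercept $c_2y_1$ and slope $c_3y_2$. The second statistic is the slope between two consecutive
points,
\[
\Delta\dbar{j}:=\frac{\dbar{j}-\dbar{j+1}}{a_j^{-2}-a_{j+1}^{-2}}.
\]
We write $\rho_j:=a_j^2r_j$ and
$\mathbf Y_j=(Y_{1j},Y_{2j}):=\big(\dbar{j}/c_2,\ \Delta\dbar{j}/c_3\big)$.

\begin{proposition}\label{pro_second}
Almost surely, $|\mathbf Y_j-\mathbf y|=o(\rho_j)+O(a_j^{-2})$ as $j\to\infty$.
\end{proposition}

\begin{proof}
For the first coordinate this is contained in \eqref{expansion}. For the second,
\[
\Delta\dbar{j}-c_3y_2=\frac{e_j-e_{j+1}}{a_j^{-2}-a_{j+1}^{-2}}.
\]
The numerator is $o(r_j)+O(a_j^{-4})$, since $\{r_j\}$ decreases and $\{a_j\}$ increases. For
large $j$ the denominator is at least $\big(1-(1+\varepsilon)^{-2}\big)a_j^{-2}$.
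\end{proof}

\section{Estimation of $(s_0,\alpha)$}\label{sec_est}

It remains to recover the parameters from $\mathbf y$. Consider the open set
\[
R:=\big\{(x_1,x_2):\ 0<x_1<1,\ 0<x_2<x_1^2/2\big\}.
\]
The map $w\mapsto we^w$ is a smooth bijection of $(0,\infty)$ with positive derivative. Its inverse
$\LW$ is therefore smooth on $(0,\infty)$.

\begin{lemma}\label{lem_inv}
For $\mathbf x=(x_1,x_2)\in(0,1)\times(0,\infty)$ the system
\[
s^{-4\beta}=x_1,\qquad \beta s^{-4\beta-2}=x_2
\]
has exactly one solution $(s,\beta)\in(0,\infty)\times\R$. It is given by the smooth map
\[
G(\mathbf x):=\big(e^{w/2},\,qe^{w}\big),\qquad\text{where}\quad
q=\frac{x_2}{x_1},\quad w=\LW\Big(\frac{\ln(1/x_1)}{2q}\Big).
\]
One has $s>1$ and $\beta>0$, and $\beta<1/2$ if and only if $\mathbf x\in R$. In particular,
$G(\mathbf y)=(s_0,\alpha)$ and $\mathbf y\in R$.
\end{lemma}

\begin{proof}
Substitute $s=e^{w/2}$. The quotient of the equations is $\beta=qe^w$, and the first equation then
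becomes $we^w=\ln(1/x_1)/(2q)$. The right-hand side is positive, so this equation has exactly one
real root, and the root is positive. Finally, as $s>1$, the number
$x_2/x_1^2=\beta s^{4\beta-2}$ is less than $1/2$ exactly when $\beta<1/2$.
\end{proof}

The vector $\mathbf Y_j$ may fall outside $R$. In \cite{AAFO} it is then reflected into $R$ as
follows.

\begin{definition}\label{def_adj}
The adjusted statistic $\mathbf Y^a_j=(Y^a_{1j},Y^a_{2j})\in R$ equals $\mathbf Y_j$ if
$\mathbf Y_j\in R$. If $0<Y_{1j}<1$ and $Y_{2j}\notin[0,Y_{1j}^2/2]$, then $Y^a_{1j}:=Y_{1j}$ and
\[
Y^a_{2j}:=\begin{cases}
\min\big(-Y_{2j},\,Y_{1j}^2/4\big), & Y_{2j}<0,\\[2pt]
\max\big(Y_{1j}^2-Y_{2j},\,Y_{1j}^2/4\big), & Y_{2j}>Y_{1j}^2/2.
\end{cases}
\]
In the remaining cases $\mathbf Y^a_j$ may be any measurably chosen point of $R$.
\end{definition}

\begin{remark}
Definition~5.1 of \cite{AAFO} also gives formulae for the remaining cases. They are meant to
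produce a point of $R$, see \cite[Remark~5.2]{AAFO}, although as printed they contain a superfluous
factor $c_2$ and can leave boundary points fixed. The freedom in Definition~\ref{def_adj} covers
any correction of them.
\end{remark}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{ass_f}--\ref{ass_seq} hold.
\begin{enumerate}
\item[\rm(i)] The system $\hat s_{0j}^{-4\hat\alpha_j}=Y^a_{1j}$,
$\ \hat\alpha_j\hat s_{0j}^{-4\hat\alpha_j-2}=Y^a_{2j}$ has a unique solution. It belongs to
$(1,\infty)\times(0,1/2)$ and, with $q_j=Y^a_{2j}/Y^a_{1j}$, equals
\[
\hat s_{0j}=\exp\bigg(\frac12\LW\Big(\frac{\ln(1/Y^a_{1j})}{2q_j}\Big)\bigg),\qquad
\hat\alpha_j=q_j\exp\bigg(\LW\Big(\frac{\ln(1/Y^a_{1j})}{2q_j}\Big)\bigg).
\]
\item[\rm(ii)] If $\{a_j^2r_j\}$ is bounded, then $\hat s_{0j}\to s_0$ and $\hat\alpha_j\to\alpha$
almost surely.
\item[\rm(iii)] There is an almost surely finite random variable $c$ such that
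\[
|\hat s_{0j}-s_0|+|\hat\alpha_j-\alpha|\le c\,\max\big(a_j^2r_j,\,a_j^{-2}\big)
\qquad\text{for all } j\in\N.
\]
\end{enumerate}
\end{theorem}

Since $a_j^{-2}\le a_1^{-1}a_j^{-1}$, part (iii) implies the bounds of \cite[Theorem~5.1]{AAFO}.

\begin{proof}
Lemma~\ref{lem_inv} gives (i), that is, $(\hat s_{0j},\hat\alpha_j)=G(\mathbf Y_j^a)$.

Let $j\to\infty$ along a set of indices on which $\rho_j$ is bounded. By
Proposition~\ref{pro_second}, $\mathbf Y_j\to\mathbf y$ almost surely. As $R$ is open and contains
$\mathbf y$, eventually $\mathbf Y^a_j=\mathbf Y_j$. As $G$ is differentiable at $\mathbf y$,
\[
\big|(\hat s_{0j},\hat\alpha_j)-(s_0,\alpha)\big|=|G(\mathbf Y_j)-G(\mathbf y)|
=O\big(|\mathbf Y_j-\mathbf y|\big)=o(\rho_j)+O(a_j^{-2}).
\]
This tends to zero, and finitely many initial indices can be absorbed in $c$. Thus (ii) and (iii)
hold when $\{\rho_j\}$ is bounded.

If $\{\rho_j\}$ is unbounded, we have proved (iii) for the indices with $\rho_j\le1$. The other
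indices are covered by Proposition~\ref{pro_large} below.
\end{proof}

\section{Unbounded sequences $\{a_j^2r_j\}$}\label{sec_unb}

This section concerns the case that the wording of \cite[Theorem~5.1]{AAFO} admits but its proof
does not reach. We show that consistency can fail there, while the error bound remains true. Both
facts follow from estimates of the probability that $Y_{2j}$ is small.

We use the Berry--Esseen inequality \cite[Section~XVI.5]{Fel}: if $\xi_1,\dots,\xi_n$ are
independent and centred, and $\sigma^2=\sum_iE\xi_i^2>0$, then the distribution function of
$\sigma^{-1}\sum_i\xi_i$ differs from the standard normal one by at most
$6\sigma^{-3}\sum_iE|\xi_i|^3$.

\begin{lemma}\label{lem_small}
Let $Z_1,\dots,Z_n$ be independent standard Gaussian variables. Suppose that
$Y=\sum_i\theta_iZ_i^2$ has mean $\mu$ and variance $\sigma^2>0$, and put
$\Lambda:=\max_i|\theta_i|$. Then, for $t>0$ and an absolute constant $C$,
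\begin{align}
P(|Y|\le t)&\le\sqrt{2t/\Lambda},\label{small1}\\
P(|Y|\le t)&\le P(|\mu+\sigma Z_1|\le t)+C\Lambda/\sigma.\label{small2}
\end{align}
\end{lemma}

\begin{proof}
Assume that $|\theta_1|=\Lambda$. Given $Z_2,\dots,Z_n$, the event $|Y|\le t$ confines $Z_1^2$ to
an interval of length $2t/\Lambda$, and hence $|Z_1|$ to an interval of length at most
$\sqrt{2t/\Lambda}$. The density of $|Z_1|$ is less than $1$, which gives \eqref{small1}. For
\eqref{small2}, take $\xi_i=\theta_i(Z_i^2-1)$ and note that
$\sum_iE|\xi_i|^3\le C\Lambda\sigma^2$.
\end{proof}

The coefficient vectors at levels $j$ and $j+1$ are jointly distributed as $MZ$ and $M'Z$, where $Z$
is a standard Gaussian vector, $MM^\top=\Sigma_j$ and $M'M'^\top=\Sigma_{j+1}$. So $Y_{2j}$ is
distributed as the quadratic form in $Z$ with the matrix
\[
\frac{M^\top M/m_j-M'^\top M'/m_{j+1}}{c_3\,(a_j^{-2}-a_{j+1}^{-2})}.
\]
After diagonalisation it has the form in Lemma~\ref{lem_small}, with parameters $\mu_j$, $\sigma_j$
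and $\Lambda_j$. For large $j$, Lemma~\ref{lem_var} gives $\sigma_j^2\le Ca_j^4(v_j+v_{j+1})$ and
$\Lambda_j\le Ca_j^2(v_j+v_{j+1})$. Moreover, $\sum_j(v_j+v_{j+1})/r_j^2<\infty$ by \eqref{summ}
and $r_{j+1}\le r_j$. Together with Lemma~\ref{lem_mean} this yields
\begin{equation}\label{params}
\mu_j\to y_2>0,\qquad \sum_j\frac{\sigma_j^2}{\rho_j^2}<\infty,\qquad
\Lambda_j\le Ca_j^2r_j^2=C\,\frac{\rho_j^2}{a_j^2}.
\end{equation}

First we show that the condition in Theorem~\ref{main}(ii) cannot be relaxed.

\begin{proposition}\label{pro_counter}
Let $X$ satisfy Assumption~\ref{ass_f} with $\alpha\le1/4$. Let $\{a_j\}$ and $\{r_j\}$ be as in
Assumption~\ref{ass_seq}, with $\{\rho_j\}$ unbounded. Then there are a filter, shifts and sample
sizes, satisfying all the requirements imposed on them in {\rm\cite[Theorem~5.1]{AAFO}}, for which
neither $\hat s_{0j}$ nor $\hat\alpha_j$ converges in probability to the true value.
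\end{proposition}

\begin{proof}
Take a smooth, real, even, non-zero $\widehat\psi$ supported in $\{1<|\lambda|<1+\varepsilon\}$.
Then $\psi$ is a Schwartz function and meets the conditions of \cite{AAFO}. Put $b_{jk}=ka_j$ and
$\gamma_j=a_j$. Choose an infinite set $N\subset\N$ with $\sum_{j\in N}1/\rho_j<\infty$. Let
$m_j=\lceil\rho_j/r_j^2\rceil$ for $j\in N$, and $m_j=\lceil j^2/r_j^2\rceil$ otherwise. Then
$\sum_j(1+a_j^2/\gamma_j^2)/(r_j^2m_j)<\infty$.

Let $j\to\infty$ in $N$. The functions $\widehat\psi(a_j\cdot)$ and $\widehat\psi(a_{j+1}\cdot)$
eventually have disjoint supports, so $\dbar{j}$ and $\dbar{j+1}$ are independent. Since
$\tr\Sigma_j^2\ge m_jJ^2(a_j)$,
\[
\sigma_j^2\ge\frac{a_j^4}{c_3^2}\Var\big(\dbar{j}\big)
\ge\frac{2a_j^4J^2(a_j)}{c_3^2m_j}\ge\frac{\rho_j}{C}\to\infty .
\]
Use \eqref{small1} if $\Lambda_j\ge\sqrt{\sigma_j}$, and \eqref{small2} otherwise. This gives
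$P(|Y_{2j}|\le1)\to0$.

If $|Y_{2j}|>1$ and $0<Y_{1j}<1$, then $\mathbf Y^a_j=(Y_{1j},Y_{1j}^2/4)$. As $Y_{1j}\to y_1$ by
\eqref{expansion}, the estimators converge in probability along $N$ to $G(y_1,y_1^2/4)$. This point
differs from $(s_0,\alpha)$, because $y_2/y_1^2=\alpha s_0^{4\alpha-2}<1/4$. Both points lie on the
curve $s^{-4\beta}=y_1$, so they differ in each coordinate.
\end{proof}

For example, the construction applies with $N=\N$ to $a_j=2^j$, $r_j=1/j$ and $m_j=j4^j$.

Now we return to general filters and sample sizes and finish the proof of
Theorem~\ref{main}(iii).

\begin{proposition}\label{pro_large}
Almost surely, $|\hat s_{0j}-s_0|+|\hat\alpha_j-\alpha|=O(\rho_j)$ along the indices $j$ with
$\rho_j>1$.
\end{proposition}

\begin{proof}
Only such indices are considered. As $|\hat\alpha_j-\alpha|<1/2$, it suffices to prove that
$\hat s_{0j}=O(\rho_j)$. Put
\[
t_j:=\frac{y_2}{2\rho_j^2},\qquad p_j:=P(|Y_{2j}|\le t_j),\qquad \eta_j:=a_j^{-1/3}.
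\]
By \eqref{params}, for large $j$ we have $\mu_j-t_j\ge y_2/4$ and $t_j\le C/(a_j^2\Lambda_j)$.
There are three cases.
\begin{itemize}
\item If $\sigma_j\le\eta_j$, Chebyshev's inequality gives $p_j\le C\eta_j^2$.
\item If $\Lambda_j\ge\eta_j^2$, then \eqref{small1} gives $p_j\le C/(a_j\Lambda_j)\le C\eta_j$.
\item Otherwise $\Lambda_j/\sigma_j\le\eta_j$. Since $x^{-3}\exp(-y_2^2/(32x^2))$ is bounded for
$x>0$, \eqref{small2} gives
\[
p_j\le\frac{t_j}{\sigma_j}\exp\Big(-\frac{y_2^2}{32\sigma_j^2}\Big)+C\eta_j
\le C\,\frac{\sigma_j^2}{\rho_j^2}+C\eta_j .
\]
\end{itemize}
The scales grow at least geometrically, so $\sum_j\eta_j<\infty$. Hence $\sum_jp_j<\infty$ by
\eqref{params}. By the Borel--Cantelli lemma, almost surely $|Y_{2j}|>t_j$ for all large $j$.

Next, $Y_{1j}\to y_1\in(0,1)$ almost surely by \eqref{expansion}. For large $j$ the event
$2Y_{2j}=Y_{1j}^2$ has probability zero, because $2Y_{2j}-Y_{1j}^2$ is a polynomial in $Z$ with a
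non-zero part of degree four. Therefore Definition~\ref{def_adj} gives
$Y^a_{2j}\ge\min(t_j,Y_{1j}^2/4)$ for all large $j$, almost surely. It follows that
\[
\hat s_{0j}^2=\frac{\hat\alpha_jY^a_{1j}}{Y^a_{2j}}\le\frac1{Y^a_{2j}}=O(\rho_j^2). \qedhere
\]
\end{proof}

\section{Directions for future research}\label{sec_fut}

Lemma~\ref{lem_var} uses no property of $f$ except its boundedness near the origin. The same
argument thus applies to spectral densities with several poles at non-zero frequencies. For such
models it remains to take more terms in Lemma~\ref{lem_mean} and to find when they determine the
parameters. It would also be useful to treat filters that are not band-limited, such as the
Mexican hat wavelet used in the simulations of \cite{AAFO}. In that case the poles contribute to
\eqref{cov} at every scale and need a separate estimate.

\end{document}
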